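# Stochastic collocation for linear and nonlinear neural fields with analytic random data: sharp worst-case rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the total error of spatial-projection, stochastic-collocation schemes for neural fields with finitely many bounded or sub-Gaussian random parameters. The projected data are assumed analytic in the parameters, uniformly in the discretisation. The kernel may grow linearly in the parameters, and the forcing and initial condition exponentially.

For linear fields the convergence rate is set by the data alone. This removes an exponential loss in the final time $T$ from a rate of Avitabile, Cavallini, Dubinkina and Lord. We then treat nonlinear fields whose firing rate is bounded and holomorphic on a strip, and whose data are analytic in the supremum norm. If the kernel and the parametric derivatives of the data are bounded, convergence in the degree $q$ is exponential, or root-exponential in unbounded variables. The rate is at least of order $e^{-\max(\Lambda,0)T}$, where $\Lambda\neq0$ bounds the growth of the linearised flow. In the remaining cases, which include Gaussian kernels, the collocation error is at most $C\exp(-c\log^2q)$ with an explicit $c$. Examples show that, in the worst case, no polynomial approximation of the same degree improves on these three rates.

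## 1. Introduction

Neural fields describe the activity of a cortex $D$ at a coarse scale [18, 1]. Their inputs are known only approximately, so one wants to compute how uncertainty in the inputs affects the solution. We consider

$$
\begin{aligned}
\partial_tu(x,t,y)&=-u(x,t,y)+\int_Dw(x,x',y)\,f(u(x',t,y),y)\,dx'+g(x,t,y),\\
u(x,0,y)&=v(x,y),
\end{aligned}\tag{1.1}
$$

for $t\in J=[0,T]$. The kernel $w$, firing rate $f$, forcing $g$ and initial condition $v$ depend on a random vector $y\in\Gamma\subseteq\mathbb R^m$ with density $\rho$. The field is *linear* if $f(u,y)=u$.

Avitabile, Cavallini, Dubinkina and Lord [3] discretise (1.1) with a generic spatial projector $P_n$, followed by Gauss interpolation of degree $q_i$ in each variable $y_i$. They build on [2, 4] and on the work of Babuška, Nobile and Tempone [6]. Their main theorem [3, §5.5] concerns linear fields whose projected kernels have norm at most $K$. It bounds the mean-square error by

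$$
e^{KT}\|u-P_nu\|+C\sum_{i=1}^m\beta_i(q_i)\,e^{-r_iq_i^{\theta_i}},\tag{1.2}
$$

where $\theta_i=1$ for bounded variables, $\theta_i=1/2$ for unbounded ones, and $\beta_i(q_i)=O(\sqrt{q_i})$. For a variable entering the kernel, $r_i$ is of order $e^{-(1+K)T}$, unless the dynamics is assumed contractive. Gaussian kernels are excluded. Nonlinear fields are explored numerically, and their error analysis is left open [3, §6].

We improve the linear bound and prove nonlinear ones. Throughout, the projected data are analytic in $y$, uniformly in $n$. In the nonlinear case we require this in the supremum norm, and we take $f$ bounded and holomorphic on a strip, as the logistic function is. Let $R$ be the Euclidean norm of the unbounded coordinates of $y$. The kernel may grow like $R$, and the $y$-derivatives of $g$ and $v$ like $e^{\eta R}$. The linearised flow grows at a rate of at most $\Lambda+\Lambda'R$. Up to constants, the $i$th term of the sum in (1.2) becomes the following.

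| Setting | Collocation error | Result |
|---|---|---|
| Linear | $\exp(-r_iq_i^{\theta_i})$, with $r_i$ set by the data | Theorem 5.3 |
| Nonlinear, bounded kernel, $\eta=\Lambda'=0$ | $e^{3m\Lambda_+T}\exp(-c\,e^{-\Lambda_+T}q_i^{\theta_i})$ | Theorem 6.5(1) |
| Nonlinear, general | $\exp\big(-\theta_i^2\log^2q_i/(4b^2)\big)$ for any $b>\eta+\Lambda'T$ | Theorem 6.5(2) |

Theorem 7.3 shows that the threshold for $r_i$, the order $e^{-\Lambda T}$ for $\Lambda>0$, and the threshold for $b$ are optimal under these hypotheses. Thus an exponential loss of rate in $T$ is a nonlinear effect, and a Gaussian kernel can destroy root-exponential convergence in a nonlinear field. For compact $\Gamma$ and projected data that converge in the supremum norm, we also obtain a bound uniform in $T$ when all trajectories tend to linearly stable equilibria (Corollary 6.7).

Several ingredients have precedents.

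- Holomorphic dependence of differential equations on parameters is classical [15, §13]. Hansen and Schwab [11] use it for nonlinear equations with affine dependence on bounded parameters, so exponential convergence at some rate, for fixed $T$ and compact $\Gamma$, is to be expected.
- The deterioration of polynomial chaos over long times is well documented [16]. Spectral accuracy near a steady state is proved for a nonlinear kinetic model in [8].
- The root-exponential Hermite rate on a strip is due to Hille [12] and, for interpolation, to Wang and Zhang [17].
- Our interpolation argument follows Ernst, Sprungk and Tamellini [10], and estimates Hermite coefficients through derivatives as in [7].

The Gaussian theories in [6, 9, 17] need a strip of fixed width, which is not available in the last row of the table. To our knowledge, the matching upper and lower bounds for nonlinear fields are new.

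Sections 2 and 3 fix notation and hypotheses, and Section 4 describes the scheme. Linear fields are analysed in Section 5 and nonlinear fields in Section 6. Section 7 contains the lower bounds, and Section 8 concludes. Auxiliary proofs are in the appendices.

## 2. Notation

For a Banach space $\mathbb B$, we write $BL(\mathbb B)$ for its bounded operators and $C(J,\mathbb B)$ for the continuous functions with the supremum norm. The phase space is $\mathbb X\in\{C(D),L^2(D)\}$. We put $\mathbb X_\infty=C(D)$ in the first case and $\mathbb X_\infty=L^\infty(D)$ in the second. These spaces are complexified when needed, which does not change the norm of a real operator. The norm of $L^2_\rho(\Gamma,C(J,\mathbb X))$ is $\|\cdot\|_\rho$.

We write $y=(y_i,y_i^*)$ to single out a coordinate, $a_+=\max(a,0)$, and $S_\alpha=\{\xi\in\mathbb C:|\operatorname{Im}\xi|<\alpha\}$. The standard normal density is $\rho_{\mathcal N}$. The *propagator* $\Phi(t,s)$ of a continuous family of operators $A(t)$ maps $\zeta(s)$ to $\zeta(t)$ for solutions of $\zeta'=A(t)\zeta$.

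Unless stated otherwise, $C$ and $c$ are positive constants depending only on $m$, $D$ and the constants in the hypotheses. They do not depend on $n$ or $q$, and have no further dependence on $T$.

## 3. Hypotheses for neural fields with random data

The three hypotheses below are assumed throughout.

**Hypothesis 3.1 (Random parameters).** We have $\Gamma=\Gamma_1\times\dots\times\Gamma_m$, where each $\Gamma_i$ is $[-1,1]$ or $\mathbb R$. There are $\kappa\ge1$ and probability densities $\hat\rho_i$ on $\Gamma_i$ such that $\rho\le\kappa\prod_i\hat\rho_i$, and $\hat\rho_i\le\kappa\rho_{\mathcal N}$ whenever $\Gamma_i=\mathbb R$.

For parameters ranging over compact intervals or $\mathbb R$, this follows from the sub-Gaussianity hypothesis of [3, §5] after an affine change of variables. We set

$$
(\theta_i,r_i(\tau))=\begin{cases}(1,\operatorname{arcsinh}\tau)&\text{if }\Gamma_i=[-1,1],\\ (\tfrac12,\tau)&\text{if }\Gamma_i=\mathbb R,\end{cases}
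\qquad R=R(y)=\Big(\sum_{i:\,\Gamma_i=\mathbb R}y_i^2\Big)^{1/2}.
$$

**Hypothesis 3.2 (Data).** The cortex $D$ is a compact domain. The integral operator $W(y)\in BL(\mathbb X)$ with kernel $w(\cdot,\cdot,y)$, the forcing $g(y)\in C(J,\mathbb X)$ and the initial condition $v(y)\in\mathbb X$ are real and continuous in $y$.

**Hypothesis 3.3 (Firing rate).** Either $f(\xi,y)=\xi$ (the linear case), or $f$ is real on $\mathbb R\times\Gamma$ and there are $\alpha\in(0,1]$ and $K_f>0$ with the following property (the nonlinear case). For all $y\in\Gamma$ and all $i$, the function $(\xi,z)\mapsto f(\xi,(z,y_i^*))$ has a holomorphic extension to $S_\alpha\times\{|z-y_i|<\alpha\}$ bounded by $K_f$.

Let $\ell_f=\sup_{\mathbb R\times\Gamma}|\partial_\xi f|$, which is finite by Cauchy's estimate. The vector field in (1.1) is therefore globally Lipschitz on $\mathbb X$. There is a unique solution $u(\cdot,y)\in C^1(J,\mathbb X)$, and it is continuous in $y$ by Grönwall's inequality.

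**Example 3.4 (Logistic firing rate).** Let $f=A/(1+e^{-\beta(\xi-h)})$, with $A,\beta,h$ affine in $y$. Suppose that $A$ is bounded and that $\beta$ stays in a compact subset of $(0,\infty)$. For small $\alpha$, the complexified exponent $\zeta=\beta(\xi-h)$ satisfies $|\operatorname{Im}\zeta|\le|\operatorname{Re}\zeta|+1$. This region is at positive distance from the poles $(2k+1)\pi\mathrm i$, so Hypothesis 3.3 holds.

## 4. The scheme and its two sources of error

### 4.1. Spatial projection

Let $P_n$ be a bounded projector from $\mathbb X$ onto a finite-dimensional space $\mathbb X_n$. We do not assume that $\sup_n\|P_n\|<\infty$. With $W_n=P_nW$, $g_n=P_ng$ and $v_n=P_nv$, the semidiscrete problem is

$$
u_n'=-u_n+W_n(y)f(u_n,y)+g_n(t,y),\qquad u_n(0,y)=v_n(y).\tag{4.1}
$$

**Lemma 4.1 (Spatial error; [2, Theorem 3.3] and [3, §4.1]).** For every $y\in\Gamma$,

$$
\|u-u_n\|_{C(J,\mathbb X)}\le e^{T\ell_f\|W_n(y)\|_{BL(\mathbb X)}}\|u-P_nu\|_{C(J,\mathbb X)}.
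$$

*Proof.* Apply Grönwall's inequality to the identity

$$
(u-u_n)(t)=(u-P_nu)(t)+\int_0^te^{s-t}W_n\big[f(u(s),y)-f(u_n(s),y)\big]\,ds.\qquad\square
$$

### 4.2. Stochastic collocation

For $q\in\mathbb N^m$, let $I_q$ be tensor-product interpolation at the zeros of the orthogonal polynomials of degree $q_i+1$ for $\hat\rho_i$. The scheme returns $u_{n,q}=I_qu_n$. We need an interpolation estimate in which the radius of analyticity may depend on $y$.

**Definition 4.2.** Let $G,\tau_1,\dots,\tau_m$ be positive continuous functions of $R$. A function $F:\Gamma\to\mathbb B$ is *$(G,\tau)$-analytic* if, for all $y\in\Gamma$ and all $i$, the function $F(\cdot,y_i^*)$ has a holomorphic extension to the disc $|z-y_i|<\tau_i(R(y))$ with norm at most $G(R(y))$.

Such a function has locally bounded partial derivatives, so it is continuous. Let $\mu$ be the product of the Chebyshev probability measure on each bounded $\Gamma_i$ and the standard normal measure on each unbounded one. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Since $2\lambda R\le(1-\varepsilon)R^2/2+2\lambda^2/(1-\varepsilon)$, we have

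$$
\|e^{\lambda R}\|_\mu\le\varepsilon^{-m/4}e^{\lambda^2/(1-\varepsilon)},\qquad\lambda\ge0,\quad0<\varepsilon<1.\tag{4.2}
$$

**Proposition 4.3 (Collocation error).** Let $\mathbb B$ be a complex Banach space, and let $F:\Gamma\to\mathbb B$ be $(G,\tau)$-analytic with $G(R)\le G_0e^{G_0R}$.

1. If the $\tau_i$ are constants in $(0,\bar\tau]$, then for every $\varepsilon\in(0,1)$,
$$
\|F-I_qF\|_{L^2_\rho(\Gamma,\mathbb B)}\le C\|G\|_\mu\prod_{j=1}^m\tau_j^{-3}\sum_{i=1}^me^{-(1-\varepsilon)r_i(\tau_i)q_i^{\theta_i}},
$$
where $C=C(\varepsilon,\bar\tau,\kappa,m)$.

2. If $\tau_i(R)=\tau_0e^{-b_0R}$ with $\tau_0\in(0,1]$ and $b_0\ge0$, then for every $b>b_0$,
$$
\|F-I_qF\|_{L^2_\rho(\Gamma,\mathbb B)}\le C\sum_{i=1}^m\exp\Big(-\frac{\theta_i^2\log^2q_i}{4b^2}\Big),
$$
where $C=C(b,b_0,\tau_0,G_0,\kappa,m)$.

*Proof.* See Appendix B.1. $\square$

The stability argument for $I_q$ in [6] uses the Hilbert structure of the target space. Our proof avoids it, because we need $\mathbb B=C(J,\mathbb X)$.

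## 5. Error analysis for linear fields

### 5.1. Analyticity of the projected data

Let $\mathbb Y$ be $\mathbb X$ or $\mathbb X_\infty$.

**Hypothesis 5.1 (Analyticity in $\mathbb Y$).** We have $\mathbb X_n\subset\mathbb Y$. The maps $W_n,g_n,v_n$ are infinitely differentiable in each $y_i$, with values in $BL(\mathbb Y)$, $C(J,\mathbb Y)$ and $\mathbb Y$. There are $K,K_0,\gamma_1,\dots,\gamma_m>0$ and $K',\eta\ge0$ such that, with $K_w=K+K'R$ and for all $y,n,i$,

$$
\begin{aligned}
\|\partial_{y_i}^kW_n\|&\le K_w\,k!\,\gamma_i^k&&(k\ge0),\\
\|g_n\|+\|v_n\|&\le K_0e^{K_0R},\\
\|\partial_{y_i}^kg_n\|+\|\partial_{y_i}^kv_n\|&\le K_0e^{\eta R}\,k!\,\gamma_i^k&&(k\ge1).
\end{aligned}
$$

**Remark 5.2.** The hypothesis on the projected data in [3, §5.2] implies Hypothesis 5.1 with $\mathbb Y=\mathbb X$ and $K'=0$. Allowing $K'>0$ admits kernels that are affine in Gaussian variables.

Fix $y$ and $i$, and let $\gamma_i\tau<1$. The Taylor series of $W_n,g_n,v_n$ in the $i$th variable converge on $|z-y_i|\le\tau$. Since the bounds above are locally uniform in $y$, Taylor's theorem shows that the sums agree with the data at the points of $\Gamma_i$ in this disc. We denote the sums by $W_n(z),g_n(z),v_n(z)$. Summing geometric series gives

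$$
\begin{aligned}
\|W_n(z)-W_n(y)\|&\le K_w\frac{\gamma_i\tau}{1-\gamma_i\tau},\\
\|g_n(z)-g_n(y)\|+\|v_n(z)-v_n(y)\|&\le K_0e^{\eta R}\frac{\gamma_i\tau}{1-\gamma_i\tau}.
\end{aligned}\tag{5.1}
$$

### 5.2. Total error

Whenever $\|W_n\|_{BL(\mathbb X)}\le K_w$, Lemma 4.1 gives

$$
\|u-u_{n,q}\|_\rho\le\mathcal S_n+\|u_n-I_qu_n\|_\rho,\qquad\mathcal S_n:=\big\|e^{T\ell_fK_w}(u-P_nu)\big\|_\rho.\tag{5.2}
$$

For a linear field with $K'=0$, the quantity $\mathcal S_n$ is the first term of (1.2).

**Theorem 5.3 (Total error for linear fields).** Let $f(\xi,y)=\xi$, and assume Hypothesis 5.1 with $\mathbb Y=\mathbb X$. For any $\tau_i\in(0,1/\gamma_i)$ there is a constant $C$, depending also on the $\tau_i$, such that for all $n$ and $q$,

$$
\|u-u_{n,q}\|_\rho\le\mathcal S_n+Ce^{C(T+K'T^2)}\sum_{i=1}^me^{-r_i(\tau_i)q_i^{\theta_i}}.
$$

*Proof.* Choose $\tau_i'\in(\tau_i,1/\gamma_i)$, and then $\varepsilon>0$ with $(1-\varepsilon)r_i(\tau_i')\ge r_i(\tau_i)$ for all $i$. For $|z-y_i|<\tau_i'$, set

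$$
u_n(t,z)=e^{t(W_n(z)-\mathrm{id})}v_n(z)+\int_0^te^{(t-s)(W_n(z)-\mathrm{id})}g_n(s,z)\,ds.
$$

The exponential series converges uniformly, so this is a holomorphic extension of $u_n$ with values in $C(J,\mathbb X)$. By (5.1), its norm is at most

$$
G(R)=C(1+T)\exp\big(CR+CT(K+K'R)\big).
$$

By (4.2), $\|G\|_\mu\le Ce^{C(T+K'T^2)}$. Apply Proposition 4.3(1) with the radii $\tau_i'$, and use (5.2). $\square$

**Remark 5.4 (Comparison with [3]).** For a kernel variable, the general bound in [3] requires $\tau_i<e^{-(1+K)T}/\gamma_i$. Theorem 5.3 enlarges this radius by the factor $e^{(1+K)T}$ without assuming contractivity. If $K'=0$ and the constants in Hypothesis 5.1 do not depend on $T$, a collocation error $\epsilon$ is reached with $q_i^{\theta_i}=O(1+T+\log(1/\epsilon))$.

## 6. Error analysis for nonlinear fields

### 6.1. Hypotheses

A complex solution must avoid the singularities of $f$ throughout $D$, so we measure the data in the supremum norm.

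**Hypothesis 6.1.** The field is nonlinear, Hypothesis 5.1 holds with $\mathbb Y=\mathbb X_\infty$, and $\|W_n\|_{BL(\mathbb X)}\le K_w$.

For $\mathbb X=C(D)$, the assumption on $W_n,g_n,v_n$ is the same as in Theorem 5.3. The rates depend on the linearisation about the real solution,

$$
A_n(t,y)\zeta=-\zeta+W_n(y)\big[\partial_\xi f(u_n(t,y),y)\,\zeta\big].
$$

**Hypothesis 6.2 (Growth of the linearised flow).** There are $M\ge1$, $\Lambda'\ge0$ and $\Lambda\ne0$, with $\Lambda>0$ if $\Lambda'>0$, such that the propagator of $A_n(\cdot,y)$ satisfies

$$
\|\Phi_n(t,s,y)\|_{BL(\mathbb X_\infty)}\le Me^{(\Lambda+\Lambda'R)(t-s)}
$$

for $0\le s\le t\le T$ and all $y,n$.

**Remark 6.3.** This hypothesis only names constants. If $\|W_n\|_{BL(\mathbb X_\infty)}\le k+k'R$, Grönwall's inequality gives it with $M=1$, $\Lambda'=\ell_fk'$ and any admissible $\Lambda\ge\ell_fk-1$. It therefore follows from Hypothesis 6.1. Stable dynamics can give a much smaller $\Lambda$; see Section 6.4.

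### 6.2. Analyticity of $u_n$

**Proposition 6.4 (Radius of analyticity).** Under Hypotheses 6.1 and 6.2, the map $u_n:\Gamma\to C(J,\mathbb X_\infty)$ is $(G,\tau)$-analytic, with

$$
G(R)=Ce^{CR},\qquad\tau_i(R)=\frac{c}{(1+K_w)^3}\exp\big(-\Lambda_+T-(\eta+\Lambda'T)R\big).
$$

*Proof.* Fix $y,i,n$, and let $\tau\le\frac12\min(\alpha,1/\gamma_i)$. For $|z-y_i|<\tau$, Cauchy's estimates give

$$
\sup_{\xi\in S_\alpha}|f(\xi,(z,y_i^*))-f(\xi,y)|\le2K_f\tau/\alpha.
$$

Together with (5.1), this shows that each of the four data at $z$ differs from its value at $y$ by at most

$$
\delta=C\tau(1+K_w)e^{\eta R}.
$$

We apply Lemma A.1 to $U=u_n(\cdot,y)$, with exponent $\lambda=\Lambda+\Lambda'R$. Here $|\lambda|\ge|\Lambda|$ and $\lambda_+=\Lambda_++\Lambda'R$. Hence the smallness condition (A.1) holds for $\tau=\tau_i(R)$ if $c$ is small enough. For every $z$ in the disc, problem (4.1) with the data at $z$ thus has a solution on $J$, and

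$$
\|u_n(t,z)-u_n(t,y)\|_{\mathbb X_\infty}\le\alpha/4.
$$

This solution stays in the open subset $\{\|\operatorname{Im}\xi\|_\infty<\alpha\}$ of the complexification of $\mathbb X_n$. On this set the vector field is continuous, and holomorphic in $(\xi,z)$. By the theorem on parameter dependence [15, §13], the solution is jointly continuous in $(t,z)$ and holomorphic in $z$. Cauchy's formula makes it holomorphic with values in $C(J,\mathbb X_\infty)$. By uniqueness, it agrees with the real solution when $z\in\Gamma_i$.

Finally, variation of constants gives

$$
\|u_n(t,y)\|_{\mathbb X_\infty}\le\|v_n\|+\|g_n\|+K_wK_f\le Ce^{CR},
$$

which yields the stated $G$. $\square$

### 6.3. Total error

**Theorem 6.5 (Total error for nonlinear fields).** Assume Hypotheses 6.1 and 6.2.

1. If $K'=\eta=\Lambda'=0$, which can always be arranged when $\Gamma$ is compact, then for all $n$ and $q$,
$$
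\|u-u_{n,q}\|_\rho\le\mathcal S_n+Ce^{3m\Lambda_+T}\sum_{i=1}^m\exp\big(-c\,e^{-\Lambda_+T}q_i^{\theta_i}\big).
$$

2. In general, for every $b>\eta+\Lambda'T$ there is a constant $C_{b,T}$, independent of $n$ and $q$, such that
$$
\|u-u_{n,q}\|_\rho\le\mathcal S_n+C_{b,T}\sum_{i=1}^m\exp\Big(-\frac{\theta_i^2\log^2q_i}{4b^2}\Big).
$$

*Proof.* Since $\mathbb X_\infty$ embeds in $\mathbb X$, Proposition 6.4 also holds with values in $C(J,\mathbb X)$. By (5.2), it remains to estimate $u_n-I_qu_n$.

In case 1 we may take $\tau_i=ce^{-\Lambda_+T}\le1$. Then $r_i(\tau_i)\ge\tau_i/2$ and $\|G\|_\mu\le C$. Apply Proposition 4.3(1) with $\varepsilon=1/2$.

In case 2 choose $b_0\in(\eta+\Lambda'T,b)$. The factor $(1+K_w)^3$ is a polynomial in $R$. Hence $\tau_i(R)\ge\tau_0e^{-b_0R}$ for some $\tau_0\in(0,1]$ independent of $n$. Apply Proposition 4.3(2). $\square$

**Example 6.6.** The nonlinear experiments in [3, §§7.2–7.3] use a logistic firing rate and Chebyshev interpolation in space. The kernel, forcing and initial condition are Lipschitz in $x$ and affine in the parameters. Gaussian variables enter only $g$ and $v$. Chebyshev interpolation is bounded from Lipschitz functions to $C(D)$, uniformly in $n$. The hypotheses therefore hold with $K'=\eta=\Lambda'=0$, and Theorem 6.5(1) applies.

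### 6.4. A bound uniform in time

In [3, §6], fast convergence on long time intervals is associated with the linear stability of equilibria. The next result makes this precise. It does not require $\ell_f\|W\|<1$.

**Corollary 6.7 (Stable equilibria).** Assume Hypothesis 6.1, with $\mathbb X=C(D)$, $\Gamma$ compact and $g$ independent of $t$. Suppose that

$$
\delta_n:=\sup_{y\in\Gamma}\big(\|W_n-W\|+\|g_n-g\|+\|v_n-v\|\big)\to0.
$$

Suppose also that, for each $y$, the solution $u(t,y)$ converges in $\mathbb X$ as $t\to\infty$ to an equilibrium whose linearisation has its spectrum in the open left half-plane. Then there are $n_0,C,c>0$, depending on the problem but not on $T$, such that

$$
\|u-u_{n,q}\|_\rho\le C\|u-P_nu\|_\rho+C\sum_{i=1}^me^{-cq_i}
$$

for all $T>0$, $n\ge n_0$ and $q$.

*Proof.* We use the following consequence of Grönwall's inequality.

(P) If the propagator of $A$ is bounded by $Me^{\lambda(t-s)}$ and $\sup_t\|\tilde A(t)-A(t)\|\le\delta$, then the propagator of $\tilde A$ is bounded by $Me^{(\lambda+M\delta)(t-s)}$.

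*Step 1: the exact problem.* Let $A(t,y)$ be the linearisation about $u(t,y)$, and fix $y_0$. As $t\to\infty$, $A(t,y_0)$ converges in norm to an operator $A_*$ for which $\|e^{tA_*}\|$ decays exponentially. Use (P) for large times, and boundedness of $A$ on the remaining compact interval. This shows that the propagator of $A(\cdot,y_0)$ decays exponentially in $t-s$, uniformly in $s\ge0$.

For a negative exponent, Lemma A.1 is uniform in $T$. It gives $\sup_{t\ge0}\|u(t,y)-u(t,y_0)\|\to0$ as $y\to y_0$, and hence $\sup_{t\ge0}\|A(t,y)-A(t,y_0)\|\to0$. By (P) and compactness of $\Gamma$, there are $M$ and $\omega>0$ such that all these propagators are bounded by $Me^{-2\omega(t-s)}$.

*Step 2: the collocation error.* Apply Lemma A.1 at each $y$, with the projected data as the perturbation. For large $n$ we obtain $\sup_{t,y}\|u_n-u\|\le C\delta_n$, so $\sup_{t,y}\|A_n-A\|\le C\delta_n$. By (P), Hypothesis 6.2 holds with $\Lambda=-\omega$ for $n\ge n_0$. The proof of Theorem 6.5(1) gives $\|u_n-I_qu_n\|_\rho\le C\sum_ie^{-cq_i}$.

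*Step 3: the spatial error.* Put $a_n=\int_0^1\partial_\xi f(u_n+s(u-u_n),y)\,ds$. The function $\zeta=P_nu-u_n$ satisfies

$$
\zeta'=-\zeta+W_n[a_n\zeta]+W_n[a_n(u-P_nu)],\qquad\zeta(0)=0.
$$

The linear part differs from $A$ by at most $C\delta_n$. After increasing $n_0$, its propagator is bounded by $Me^{-\omega(t-s)}$. Therefore $\|\zeta\|_{C(J,\mathbb X)}\le MK\ell_f\omega^{-1}\|u-P_nu\|_{C(J,\mathbb X)}$, and the claim follows. $\square$

## 7. Lower bounds

In this section $\mathbb X=C(D)$, and $\rho$ is a product of uniform and standard normal densities. We write $\theta=\theta_m$. For an integer $q\ge1$, let

$$
E_q=\inf_p\|u(T,\cdot)-p\|_{L^2_\rho(\Gamma,\mathbb X)},
$$

where $p$ ranges over functions that are polynomials of degree at most $q$ in $y_m$. This bounds from below the error of the scheme with $q_m=q$, and that of any other method returning such a polynomial.

### 7.1. Two preparatory lemmas

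For $s>0$, put $\phi_s(y)=y/(y^2+s^2)$.

**Lemma 7.1 (A common test function).** Let $m=1$ and $q\ge1$. There is a function $\chi$ with $\|\chi\|_{L^2_\rho}\le1$, orthogonal to all polynomials of degree at most $q$, such that for every $s>0$,

$$
\int_\Gamma\phi_s\chi\rho\,dy\ge c\,q^{-1/4}e^{-r_1(s)(q^\theta+3)}\ge c\,q^{-1/4}e^{-4sq^\theta}.
$$

The constant $c>0$ is absolute.

*Proof.* See Appendix B.2. $\square$

For $a>1$, let $U(t,\xi)$ solve

$$
U'=-U+a\tanh U,\qquad U(0)=\xi.\tag{7.1}
$$

We show that the nonlinear part of $U(T,\cdot)$ is a positive mixture of the functions $\phi_s$. No cancellation can then occur when it is tested against $\chi$. Representations of this kind for flows that preserve a half-plane are familiar from Loewner theory.

**Lemma 7.2 (Representation of the flow).** Put

$$
\xi_0=e^{-(a-1)T},\qquad h_0=\tfrac23e^{-a/(6(a-1))}(1-e^{-aT}),\qquad\ell=4a\xi_0/h_0.
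$$

There is a positive measure $\sigma$ on $(0,\infty)$ such that

$$
U(T,\xi)=e^{-T}\xi+\int\phi_s(\xi)\,d\sigma(s)\quad(\xi\in\mathbb R),\qquad\sigma((0,\ell])\ge\tfrac12h_0\xi_0.
$$

*Proof. Step 1: the representation.* On the right half-plane, $\tanh$ has positive real part. It is bounded and Lipschitz on each half-plane $\operatorname{Re}U\ge c>0$. Hence, for $\operatorname{Re}\xi>0$, the solution satisfies $\operatorname{Re}U(t)\ge e^{-t}\operatorname{Re}\xi$, exists on $J$, and is holomorphic in $\xi$. The function

$$
h(\xi):=U(T,\xi)-e^{-T}\xi=a\int_0^Te^{t-T}\tanh U(t,\xi)\,dt
$$

has positive real part on the right half-plane. On $\mathbb R$ it is real, odd and bounded by $a$.

Every positive harmonic function of $x+\mathrm ix'$ on $\{x>0\}$ has the form

$$
c_0x+\int_{\mathbb R}\frac{x}{x^2+(x'-s)^2}\,d\sigma_0(s),
$$

with $c_0\ge0$ and $\sigma_0\ge0$ [5, Chapter 7]. Apply this to $\operatorname{Re}h$ and set $x'=0$. Since $h$ is bounded on $(0,\infty)$, we have $c_0=0$ and $\sigma_0(\{0\})=0$. Let $\sigma$ be the image of $\sigma_0$ under $s\mapsto|s|$. The representation follows for $\xi>0$, and for all real $\xi$ by oddness.

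*Step 2: $h(\xi_0)\ge h_0$.* Start the solution at $\xi_0$. Since $U'\le(a-1)U$, we have $0<U(t)\le e^{-(a-1)(T-t)}\le1$. From $\tanh U\ge U-U^3/3$ we get $U'/U\ge a-1-aU^2/3$. Integration gives

$$
U(t)\ge e^{-a/(6(a-1))}e^{-(a-1)(T-t)}.
$$

Insert this and $\tanh U\ge2U/3$ in the integral for $h$.

*Step 3: the mass near zero.* We have

$$
\int\frac{d\sigma}{\xi_0^2+s^2}=\frac{h(\xi_0)}{\xi_0}\ge\frac{h_0}{\xi_0},\qquad
\int_{s>\ell}\frac{d\sigma}{\xi_0^2+s^2}\le\int\frac{2\,d\sigma}{\ell^2+s^2}=\frac{2h(\ell)}{\ell}\le\frac{h_0}{2\xi_0}.
$$

Subtracting gives $\xi_0^{-2}\sigma((0,\ell])\ge h_0/(2\xi_0)$. $\square$

### 7.2. Optimality of the rates

Let $W_0$ have a continuous kernel $w_0\ge0$ with $\int_Dw_0(x,x')\,dx'=1$ for all $x$. A constant kernel is one example. Take projectors with $\|P_n\|=1$, such as piecewise-linear interpolation on an interval. In the following problems $g=0$ and the initial condition is constant in space.

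**Theorem 7.3 (Lower bounds).** The following estimates hold for every $q\ge1$.

1. Let $m=1$, $f(\xi)=\xi$, $W=0$ and $v=\phi_{1/\gamma}(y)$, with $\gamma>0$. Then, with $c=c(\gamma,T)$,
$$
E_q\ge c\,q^{-1/4}e^{-r_1(1/\gamma)q^\theta}.
$$

2. Let $m=1$, $f=\tanh$, $W=(1+\Lambda)W_0$ and $v=y$, with $\Lambda>0$. There are $c,C$ depending only on $\Lambda$ such that, for all $T\ge1$,
$$
E_q\ge c\,q^{-1/4}e^{-\Lambda T}\exp\big(-Ce^{-\Lambda T}q^\theta\big).
$$

3. Let $m=2$, $\Gamma_1=\mathbb R$, $f=\tanh$, $W=(2+\Lambda'y_1)W_0$ and $v=e^{\eta y_1}y_2$. Suppose that $\eta,\Lambda'\ge0$ and $b_*=\eta+\Lambda'T>0$. Then, with $c,C$ depending on $\eta,\Lambda',T$,
$$
E_q\ge c\,q^{-C}\exp\Big(-\frac{\theta^2\log^2q}{4b_*^2}\Big).
$$

*Proof.* In case 1, $u(T,y)=e^{-T}\phi_{1/\gamma}(y)$. Evaluate $u-p$ at a point of $D$ and apply Lemma 7.1.

In the other two cases the solution is constant in space and solves the scalar equation (7.1). Consider $a>1$ and the initial value $\lambda y_m$, with $\lambda>0$. Put $d=\xi_0/\lambda$, and note that $\phi_s(\lambda y_m)=\lambda^{-1}\phi_{s/\lambda}(y_m)$.

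Test the representation in Lemma 7.2 against $\chi$. The linear term vanishes because $q\ge1$. Fubini's theorem applies because $\int|\phi_s(\xi)|\,d\sigma(s)=|h(\xi)|\le a$. Every $s$ contributes positively, so we may retain only $s\le\ell$. For each scalar polynomial $p$ of degree at most $q$, we obtain

$$
\|U(T,\lambda\,\cdot)-p\|_{L^2}\ge c\,q^{-1/4}h_0\,d\,\exp\big(-16\,a\,d\,q^\theta/h_0\big),\tag{7.2}
$$

where the norm refers to the density of $y_m$ and $c$ is absolute.

In case 2, take $a=1+\Lambda$ and $\lambda=1$. Then $d=e^{-\Lambda T}$, and $h_0\ge c(\Lambda)>0$ for $T\ge1$. The claim follows from (7.2).

In case 3, put $Y=\theta\log q/b_*$ and restrict $y_1$ to $[Y,Y+1]$. Take $a=2+\Lambda'y_1$ and $\lambda=e^{\eta y_1}$. Then

$$
2\le a\le C(1+\log q),\qquad h_0\ge\tfrac23e^{-1/3}(1-e^{-2T}),\qquad e^{-T-b_*}q^{-\theta}\le d=e^{-T-b_*y_1}\le q^{-\theta}.
$$

Thus the right-hand side of (7.2) is at least $cq^{-C}$ for each such $y_1$. The interval $[Y,Y+1]$ has probability at least $\rho_{\mathcal N}(Y+1)\ge cq^{-C}e^{-Y^2/2}$. Squaring, integrating over $y_1$ and taking the square root gives $E_q\ge cq^{-C}e^{-Y^2/4}$. $\square$

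**Remark 7.4 (Comparison with the upper bounds).**

- In case 1, $|\partial_y^kv|\le k!\gamma^{k+1}$, so Hypothesis 5.1 holds with $\gamma_1=\gamma$. Theorem 5.3 therefore cannot be extended to any $\tau_1>1/\gamma_1$.
- In case 2, Remark 6.3 gives Hypothesis 6.2 with the stated $\Lambda$. Both bounds have a rate of order $e^{-\Lambda T}$. The vector field does not depend on $y$, so the loss occurs without a bifurcation in $\Gamma$. The initial data cross the boundary between two basins of attraction.
- In case 3, Hypothesis 6.2 holds with $\Lambda=1$ and the stated $\Lambda'$. Hypothesis 5.1 holds with any growth exponent larger than the stated $\eta$. The rate in Theorem 6.5(2) thus holds for every $b>b_*$ and fails for every $0<b<b_*$. For $\eta=0$, the kernel and initial condition are independent and affine in the parameters.

## 8. Conclusions

Under the analyticity and growth hypotheses above, a linear field inherits the radius of analyticity of its data, even for Gaussian kernels. For a nonlinear field, the radius is controlled by the growth of the linearised flow. When the growth rate has a Gaussian tail, the worst-case error is quasi-polynomial in the degree, and we have identified its leading constant.

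The lower bounds are worst-case statements, and individual fields may converge faster. Our constants depend on the number of parameters, and time-stepping and spatial quadrature errors are not included. For nonlinear Galerkin schemes we needed the projected data to be analytic in $L^\infty(D)$. We have not determined the rates when only $L^2(D)$ bounds are available.

## Appendix A. A perturbative result for complex data

**Lemma A.1.** Let $W\in BL(\mathbb X_\infty)$, $g\in C(J,\mathbb X_\infty)$ and $v\in\mathbb X_\infty$ be real, with $\|W\|\le K_w$. Let $f$ be holomorphic on $S_\alpha$, real on $\mathbb R$ and bounded by $K_f$. Let $U$ solve

$$
U'=-U+Wf(U)+g,\qquad U(0)=v.
$$

Assume that the propagator of $A(t)\zeta=-\zeta+W[f'(U(t))\zeta]$ is bounded by $Me^{\lambda(t-s)}$, with $M\ge1$ and $\lambda\ne0$. Put

$$
c_1=2+K_w+K_f,\qquad B=M(1+c_1/|\lambda|).
$$

There is $c=c(M,\alpha,K_f)>0$ with the following property. Let $\tilde W,\tilde f,\tilde g,\tilde v$ be complex data, each within $\delta$ of its counterpart, where $\tilde f$ is holomorphic on $S_\alpha$ and is compared with $f$ in the supremum norm on $S_\alpha$. If

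$$
\delta\le c\,\frac{\min(1,|\lambda|)^2}{(1+K_w)^2}\,e^{-\lambda_+T},\tag{A.1}
$$

then the corresponding solution $\tilde U$ exists on $J$, and

$$
\|\tilde U(t)-U(t)\|\le2B\delta e^{\lambda_+t}\le\alpha/4.
$$

*Proof.* We may assume $\delta>0$. Put $E(t)=e^{\lambda_+t}$ and $c_2=2K_f(1+K_w)/\alpha^2$. Since $B\le C(1+K_w)/\min(1,|\lambda|)$, we can choose $c$ so that (A.1) implies

$$
\delta\le1,\qquad2B\delta E(T)\le\alpha/4,\qquad4Mc_2B\delta E(T)\le|\lambda|/2.
$$

The difference $\zeta=\tilde U-U$ solves $\zeta'=A(t)\zeta+N(t,\zeta)$, where

$$
\begin{aligned}
N(t,\zeta)={}&(\tilde W-W)\tilde f(U+\zeta)+W(\tilde f-f)(U+\zeta)+\tilde g-g\\
&+W\big[f(U+\zeta)-f(U)-f'(U)\zeta\big].
\end{aligned}
$$

On the ball $\|\zeta\|\le\alpha/2$, Cauchy's estimates show that $N$ is Lipschitz in $\zeta$ and that $\|N\|\le c_1\delta+c_2\|\zeta\|^2$. For either sign of $\lambda$,

$$
e^{\lambda t}\le E(t),\qquad\int_0^te^{\lambda(t-s)}ds\le\frac{E(t)}{|\lambda|},\qquad\int_0^te^{\lambda(t-s)}E(s)^2ds\le\frac{E(t)^2}{|\lambda|}.
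$$

Suppose that $\|\zeta(s)\|\le2B\delta E(s)$ on $[0,t]$. Variation of constants gives

$$
\|\zeta(t)\|\le B\delta E(t)+\frac{4Mc_2B^2\delta^2E(t)^2}{|\lambda|}\le\tfrac32B\delta E(t).
$$

Since $\|\zeta(0)\|\le\delta<2B\delta$, continuity shows that the assumed bound persists as long as the solution exists. The solution therefore stays in the ball of radius $\alpha/4$, and it continues to all of $J$. $\square$

## Appendix B. Further proofs

We use classical facts on orthogonal polynomials and Gauss quadrature; see [13].

### B.1. Proof of Proposition 4.3

Let $p_\nu$, $\nu\in\mathbb Z_{\ge0}^m$, be the orthonormal product polynomials for $\mu$. Their factors are normalised Chebyshev polynomials, bounded by $\sqrt2$, and normalised Hermite polynomials $H_k$. Put

$$
F_\nu=\int Fp_\nu\,d\mu,\qquad\pi_\nu=\prod_j(1+\nu_j)^{1/2}.
$$

*Step 1: interpolation of the basis.* Let $Q$ be the Gauss rule with $q_i+1$ nodes for $\hat\rho_i$. It is exact in degree $2q_i$, so the univariate interpolant of $p$ has squared $L^2_{\hat\rho_i}$ norm $Q(p^2)$. For a Chebyshev factor this is at most $2$.

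Now let $\Gamma_i=\mathbb R$. The even-order derivatives of $y^{2j}$ are nonnegative, so the Gauss remainder formula gives $Q(y^{2j})\le\int y^{2j}\hat\rho_i$. Consequently $Q(e^{ay^2})\le\kappa(1-2a)^{-1/2}$ for $0\le a<1/2$. Mehler's formula reads

$$
\sum_{k\ge0}s^kH_k(y)^2=(1-s^2)^{-1/2}e^{sy^2/(1+s)},\qquad0<s<1.
$$

For $k\ge1$, retain the $k$th term and take $s=k/(k+1)$, so that $s^{-k}\le e$. This gives

$$
H_k(y)^2\le e\sqrt{k+1}\,e^{y^2/2},\qquad Q(H_k^2)\le\frac{e\kappa}{1-s}=e\kappa(k+1).
$$

For $\hat\rho_i=\rho_{\mathcal N}$, a bound of the latter order is proved in [10]. Taking products and using Hypothesis 3.1, we obtain

$$
|p_\nu(y)|\le C\pi_\nu e^{R^2/4},\qquad\|p_\nu\|_{L^2_\rho}+\|I_qp_\nu\|_{L^2_\rho}\le C\pi_\nu.\tag{B.1}
$$

*Step 2: summation.* Suppose that $\|F_\nu\|\le Ae^{-\psi_i(\nu_i)}$ for all $\nu$ and $i$, where the $\psi_i$ are nonnegative and nondecreasing. Suppose also that, for some $\varepsilon\in(0,1)$,

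$$
Z_j:=\sum_{k\ge0}(1+k)^{1/2}e^{-\varepsilon\psi_j(k)/m}<\infty\qquad(j=1,\dots,m).
$$

For each $i$,

$$
\max_j\psi_j(\nu_j)\ge(1-\varepsilon)\psi_i(\nu_i)+\frac\varepsilon m\sum_j\psi_j(\nu_j).
$$

In particular $\sum_\nu\pi_\nu\|F_\nu\|<\infty$. By (B.1), the series $\sum_\nu F_\nu p_\nu$ converges locally uniformly, and in $L^2$ for both $\mu$ and $\rho$. Its sum is continuous and has the same coefficients as $F$. Applying linear functionals and using completeness of the $p_\nu$, we see that the sum equals $F$ everywhere.

We may therefore interpolate term by term. Since $I_qp_\nu=p_\nu$ unless $\nu_i>q_i$ for some $i$,

$$
\|F-I_qF\|_{L^2_\rho(\Gamma,\mathbb B)}\le CA\prod_jZ_j\sum_ie^{-(1-\varepsilon)\psi_i(q_i)}.\tag{B.2}
$$

*Step 3: the coefficients.* Let $\Gamma_i=[-1,1]$ and fix $y_i^*$, so that $R$ is fixed. The extensions in Definition 4.2 agree on overlaps by the identity theorem. They define an extension to the $\tau_i$-neighbourhood of $[-1,1]$. This contains the interior of the Bernstein ellipse with parameter $\varrho=e^{\operatorname{arcsinh}\tau_i}$.

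A function holomorphic and bounded by $G$ inside that ellipse has $k$th orthonormal Chebyshev coefficient at most $\sqrt2G\varrho^{-k}$ [14, Theorem 8.1]. This extends to $\mathbb B$-valued functions by duality. The Cauchy–Schwarz inequality in $y_i^*$ gives

$$
\|F_\nu\|\le\sqrt2\,\big\|Ge^{-\nu_i\operatorname{arcsinh}\tau_i}\big\|_\mu.\tag{B.3}
$$

If $\Gamma_i=\mathbb R$, Cauchy's estimate gives $\|\partial_{y_i}^kF\|\le k!\,G\tau_i^{-k}$. In both cases of the proposition this bound grows at most exponentially in $R$. We may thus integrate by parts $k$ times in Rodrigues' formula, and Cauchy–Schwarz gives

$$
\|F_\nu\|\le\sqrt{\frac{(\nu_i-k)!}{\nu_i!}}\;k!\,\|G\tau_i^{-k}\|_\mu,\qquad0\le k\le\nu_i.\tag{B.4}
$$

*Step 4: statement 1.* Write $N=\nu_i$. We claim that

$$
\|F_\nu\|\le C\|G\|_\mu\exp\big(-(1-\varepsilon)^2r_i(\tau_i)N^{\theta_i}\big).
$$

For bounded $\Gamma_i$ this follows from (B.3). For $\Gamma_i=\mathbb R$ and $N<(\bar\tau/\varepsilon)^2$, it follows from (B.4) with $k=0$.

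For larger $N$, put $x=\tau_i\sqrt{(1-\varepsilon)N}$ and $k=\lfloor x\rfloor\le\varepsilon N$. Then $N!/(N-k)!\ge((1-\varepsilon)N)^k$. By (B.4) and Stirling's inequality,

$$
\|F_\nu\|\le\|G\|_\mu\,k!\,x^{-k}\le e^2\sqrt{1+x}\,e^{-x}\|G\|_\mu\le Ce^{-(1-\varepsilon)x}\|G\|_\mu.
$$

This proves the claim. Take $\psi_i(k)=(1-\varepsilon)^2r_i(\tau_i)k^{\theta_i}$. Since $\psi_j(k)\ge c\tau_j\sqrt k$, comparison with an integral gives $Z_j\le C\tau_j^{-3}$. Statement 1 follows from (B.2), after renaming $(1-\varepsilon)^3$ as $1-\varepsilon$.

*Step 5: statement 2.* Choose $b_0<b_1<b_2<b$. By (4.2), for all $k\ge0$,

$$
\|G\tau_i^{-k}\|_\mu\le G_0\tau_0^{-k}\|e^{(G_0+kb_0)R}\|_\mu\le C\tau_0^{-k}e^{b_1^2k^2}.
$$

In (B.3), use $\operatorname{arcsinh}\tau_i\ge\tau_i/2$ and $e^{-x}\le k!\,x^{-k}$. In (B.4), use $N!/(N-k)!\ge(N/2)^k$ for $k\le N/2$. In either case,

$$
\|F_\nu\|\le C\,k!\,(2/\tau_0)^kN^{-\theta_ik}e^{b_1^2k^2},\qquad0\le k\le N/2.
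$$

For large $N$, take $k=\lfloor\theta_i\log N/(2b_1^2)\rfloor$. Then

$$
b_1^2k^2-\theta_ik\log N\le b_1^2-\frac{\theta_i^2\log^2N}{4b_1^2},\qquad k!\,(2/\tau_0)^k=e^{O(\log N\log\log N)}.
$$

Hence $\|F_\nu\|\le Ce^{-\psi_i(\nu_i)}$, with $\psi_i(N)=\theta_i^2\log^2(\max(N,1))/(4b_2^2)$. Small values of $N$ are covered by $\|F_\nu\|\le\|G\|_\mu$. The sums $Z_j$ are finite for every $\varepsilon>0$. Choose $\varepsilon$ with $(1-\varepsilon)/b_2^2\ge1/b^2$, and apply (B.2). $\square$

### B.2. Proof of Lemma 7.1

Let $\nu$ be the odd number in $\{q+1,q+2\}$, and put $\varsigma=(-1)^{(\nu-1)/2}$.

For the uniform density, take $\chi(y)=\varsigma\sin((\nu+1)\arccos y)$. Up to sign, this is the $\nu$th Chebyshev polynomial of the second kind multiplied by its weight $\sqrt{1-y^2}$. It is bounded by $1$ and orthogonal to polynomials of degree less than $\nu$. The corresponding Cauchy transform is

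$$
\int_{-1}^1\frac{\sin((\nu+1)\arccos y)}{z-y}\,dy=\pi\big(z-\sqrt{z^2-1}\big)^{\nu+1},\qquad z\notin[-1,1].
$$

At $z=\mathrm is$ we have $z-\sqrt{z^2-1}=-\mathrm ie^{-\operatorname{arcsinh}s}$ and $\phi_s(y)=-\operatorname{Re}(z-y)^{-1}$. Therefore

$$
\int\phi_s\chi\rho\,dy=\frac\pi2e^{-(\nu+1)\operatorname{arcsinh}s}\ge\frac\pi2e^{-(q+3)\operatorname{arcsinh}s}.
$$

For the normal density, take $\chi=\varsigma H_\nu$. We have

$$
\phi_s(y)=\int_0^\infty e^{-s\omega}\sin(\omega y)\,d\omega,\qquad\int_{\mathbb R}e^{\mathrm i\omega y}H_\nu\rho_{\mathcal N}\,dy=\frac{(\mathrm i\omega)^\nu e^{-\omega^2/2}}{\sqrt{\nu!}}.
$$

It follows that

$$
\int\phi_s\chi\rho\,dy=\frac1{\sqrt{\nu!}}\int_0^\infty e^{-s\omega}\omega^\nu e^{-\omega^2/2}\,d\omega.
$$

The function $\nu\log\omega-\omega^2/2$ is stationary at $\sqrt\nu$, and its second derivative is at least $-2$ on $[\sqrt\nu,\sqrt\nu+1]$. Restrict the integral to this interval and use $\nu!\le e\sqrt\nu\,(\nu/e)^\nu$. This gives the lower bound

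$$
e^{-3/2}\nu^{-1/4}e^{-s(\sqrt\nu+1)}\ge c\,q^{-1/4}e^{-s(\sqrt q+3)}.
$$

The second inequality of the lemma follows from $r_1(s)\le s$ and $q\ge1$. $\square$
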